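# A Short Proof of the Code Table Reduction Theorem for $k$-Bit Delay Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider binary coding of an i.i.d. source with finitely many, and at least two, symbols of positive probability. Hashimoto and Iwata proved that minimizing the average codeword length over regular, extendable, $k$-bit delay decodable code-tuples is equivalent to the corresponding problem for reduced-code-tuples. These keep at most one code table for each symmetry class of sets of $k$-bit words. We give a short, self-contained proof of their theorem for every $k\ge 0$. Decodability and extendability are expressed by one condition on individual tables, and the symmetries visibly preserve it. One vertex of a linear program then selects all the required tables at once and shows that the resulting code is regular.

## I. Introduction

A Huffman code [1] uses one code table and is decoded without delay. A $k$-bit delay decodable code-tuple [2], [3] switches among finitely many tables and lets the decoder look $k$ bits ahead, which can lower the average codeword length.

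Each table of such a code has an associated set of $k$-bit words, namely those with which its output can begin. By [3, Theorem 1], one table per set is enough, so $2^{(2^k)}$ tables suffice. Hashimoto and Iwata [4] then showed that only one table need be designed for each class of sets under the symmetries of the binary tree. For $k=4$, this replaces $65536$ sets by $231$ classes. They call the resulting object a *reduced-code-tuple* (RCT). Their main theorem [4, Theorem 2] converts code-tuples into RCTs, and RCTs into code-tuples, without increasing the average codeword length.

In this paper, we give a simpler proof of both conversions.

### A. Contributions and Organization

The theorem belongs to [4], and our contribution is the proof. It differs from the original as follows.

- **From code-tuples to RCTs.** The proof in [4] first applies [3, Theorem 1]. It then merges one class at a time by induction, using the results of [3] on irreducible parts, potential vectors and redirected transitions. We replace all of this by one choice of a vertex of a polytope (Lemma 4).
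- **From RCTs to code-tuples.** The proof in [4] indexes tables by pairs of a set and a symmetry, and verifies decodability and extendability by separate calculations. We index tables by sets alone. Both properties follow from one criterion (Lemma 2), which also serves for the first conversion.
- **Prerequisites.** No result of [2]–[4] is assumed. Besides elementary linear algebra, we use two textbook facts. A finite Markov chain has a nonnegative stationary distribution, and a linear function on a nonempty compact polytope attains its minimum at a vertex.

Section II fixes the definitions. Section III states the results and derives the main theorem from four lemmas, and Section IV concludes. The remaining proofs and a list of notation are in the Appendix.

### B. Related Work

Code-tuples generalize the AIFV codes of Yamamoto, Tsuchihashi and Honda [5]. The closest work is [4], which contains the only earlier proof of the theorem known to us. From it we take the symmetries, their action on tables, the recursions (10), and the idea of proving extendability by comparing the sizes of sets. Our proof of the count of classes (Theorem 1) is the argument of [4] in condensed form. The projection of a stationary distribution in Section III-D appears in [3, Lemma 7].

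Sugiura, Kamamoto and Moriya [6] express decodability through prefix conditions on "modes" and "expanded codewords". Our Definition 7 is a variant of their rule, with words of fixed length and an equality in place of an inclusion. Sugiura et al. [7] exploit the symmetry that flips every bit.

Lemma 4 is an instance of the classical linear programming argument for pure strategies in average-cost Markov decision problems, which goes back to Manne [8] and Wagner [9]; see also [10]. Here the symmetry classes are the states and the code tables are the actions. We prove the form that we need. For the use of linear programming to construct AIFV codes, see [11].

## II. Preliminaries

The definitions in this section are those of [2]–[4]. Throughout, we fix an integer $k\ge0$, a finite source alphabet $\mathcal S$ with $|\mathcal S|\ge2$, and a probability distribution $\mu$ with $\mu(s)>0$ for all $s\in\mathcal S$. The coding alphabet is $\mathcal C=\{0,1\}$, and $\mathscr C^k$ denotes the power set of $\mathcal C^k$.

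The empty word is $\lambda$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. In either case $u^{-1}v$ is the rest of $v$. If $|v|\ge k$, then $[v]_k$ is the prefix of $v$ of length $k$. For a set $X$ of words, put
$$uX=\{uv:v\in X\},\qquad [X]_k=\{[v]_k:v\in X,\ |v|\ge k\}.$$

### A. Code-Tuples

**Definition 1.** A *code-tuple* $F=(f,\tau)$ consists of a nonempty finite domain $[F]$ and mappings $f_i\colon\mathcal S\to\mathcal C^*$ and $\tau_i\colon\mathcal S\to[F]$ for $i\in[F]$.

At index $i$, the encoder reads $s$, outputs $f_i(s)$ and moves to $\tau_i(s)$. The names of the indices play no role. Starting from $i$ and reading $x\in\mathcal S^*$, the encoder produces a word $f_i^*(x)$ and ends at an index $\tau_i^*(x)$. Thus
$$f_i^*(xy)=f_i^*(x)\,f^*_{\tau_i^*(x)}(y).$$

### B. $k$-Bit Delay Decodable Code-Tuples

For $i\in[F]$ and $b\in\mathcal C^*$, let
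$$
\begin{aligned}
\mathcal P^k_{F,i}&=\{c\in\mathcal C^k: c\preceq f_i^*(x)\text{ for some }x\in\mathcal S^+\},\\
\bar{\mathcal P}^k_{F,i}(b)&=\{c\in\mathcal C^k: bc\preceq f_i^*(x)\text{ and }b\prec f_i(x_1)\text{ for some }x\in\mathcal S^+\}.
\end{aligned}
$$

**Definition 2.** A code-tuple $F$ is *$k$-bit delay decodable* if the following hold for all $i\in[F]$ and $s,t\in\mathcal S$.

- (a) $\mathcal P^k_{F,\tau_i(s)}\cap\bar{\mathcal P}^k_{F,i}(f_i(s))=\emptyset$.
- (b) If $s\ne t$ and $f_i(s)=f_i(t)$, then $\mathcal P^k_{F,\tau_i(s)}\cap\mathcal P^k_{F,\tau_i(t)}=\emptyset$.

It is *extendable* if $\mathcal P^1_{F,i}\ne\emptyset$ for all $i\in[F]$.

An extendable code-tuple can produce one more bit from every index. Hence any $x$ can be lengthened so as to make $f_i^*(x)$ arbitrarily long.

### C. Average Codeword Length

**Definition 3.** A *stationary distribution* of $F$ is a real vector $(\pi_i)_{i\in[F]}$ such that
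$$
\sum_i\pi_i=1,\qquad \pi_j=\sum_{(i,s):\,\tau_i(s)=j}\pi_i\,\mu(s)\quad(j\in[F]). \tag{1}
$$
The code-tuple $F$ is *regular* if (1) has exactly one solution, written $\pi(F)$. We put $L_i(F)=\sum_s\mu(s)|f_i(s)|$. The *average codeword length* of a regular $F$ is $L(F)=\sum_i\pi_i(F)L_i(F)$.

Since (1) always has a nonnegative solution, $\pi(F)$ is nonnegative.

## III. Main Results

Subsections A and B recall the symmetries and RCTs of [4] and state the theorems. Subsection C presents the four lemmas, and Subsection D proves the main theorem. Subsection E describes the resulting coding procedure.

### A. The Set $\Phi_k$ of Mappings

**Definition 4.** Let $\Phi_k$ be the set of mappings $\phi\colon\mathcal C^*\to\mathcal C^*$ such that, for all words $b$ and $b'$,

- (a) $|\phi(b)|=|b|$;
- (b) $b\preceq b'$ if and only if $\phi(b)\preceq\phi(b')$;
- (c) $b$ and $\phi(b)$ agree in every position after the $k$-th.

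By (b), $\phi$ is injective, so by (a) it permutes each $\mathcal C^n$. Composites and inverses inherit (a)–(c), so $\Phi_k$ is a group. For $A,B\in\mathscr C^k$, write $A\sim_kB$ if $\phi(A)=B$ for some $\phi\in\Phi_k$. This is an equivalence relation, and equivalent sets have equal size.

For $\phi\in\Phi_k$ and a word $w$, conditions (a) and (b) allow us to define $\phi_w$ by
$$
\phi(wb)=\phi(w)\,\phi_w(b). \tag{2}
$$
Cancelling the prefix $\phi(w)$ shows that $\phi_w$ satisfies (a) and (b). Also, $\phi_w$ leaves position $n$ unchanged whenever $|w|+n>k$. Hence $\phi_w\in\Phi_{\max\{k-|w|,0\}}\subseteq\Phi_k$.

**Theorem 1** ([4, Theorem 1]). *The number $a_k$ of classes of $\sim_k$ satisfies $a_0=2$ and $a_k=a_{k-1}(a_{k-1}+1)/2$ for $k\ge1$.*

See Appendix A for the proof.

### B. Reduced-Code-Tuples

Fix an arbitrary representative of each class, and let $\bar A$ denote the representative of the class of $A$. For $\mathcal I\subseteq\mathscr C^k$, let $\langle\mathcal I\rangle$ be the union of the classes of its members.

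**Definition 5.** An *RCT* $\tilde F=(\tilde f,\tilde\tau)$ consists of a nonempty set $[\tilde F]$ of representatives and mappings $\tilde f_A\colon\mathcal S\to\mathcal C^*$ and $\tilde\tau_A\colon\mathcal S\to\langle[\tilde F]\rangle$ for $A\in[\tilde F]$. Its *direct realization* is the code-tuple with domain $[\tilde F]$, codewords $\tilde f_A(s)$ and transitions $\overline{\tilde\tau_A(s)}$.

An RCT therefore has at most $a_k$ tables.

**Definition 6.** An RCT $\tilde F$ is

- *compliant* if $A=\bigcup_s[\tilde f_A(s)\tilde\tau_A(s)]_k$ for all $A\in[\tilde F]$;
- *extendable* if $\emptyset\notin[\tilde F]$;
- *regular* if its direct realization $D$ is regular, in which case $\tilde L(\tilde F)=L(D)$;
- *$k$-bit delay decodable* if the following hold for all $A\in[\tilde F]$ and $s,t\in\mathcal S$:
  - (a) if $\tilde f_A(s)\prec\tilde f_A(t)$, then $\tilde\tau_A(s)\cap[\tilde f_A(s)^{-1}\tilde f_A(t)\tilde\tau_A(t)]_k=\emptyset$;
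  - (b) if $s\ne t$ and $\tilde f_A(s)=\tilde f_A(t)$, then $\tilde\tau_A(s)\cap\tilde\tau_A(t)=\emptyset$.

These are the definitions of [4], with its auxiliary sets written out. The main theorem is as follows.

**Theorem 2** ([4, Theorem 2]).

1. *For every regular, extendable, $k$-bit delay decodable code-tuple $F$, there is a compliant, regular, extendable, $k$-bit delay decodable RCT $\tilde F$ with $\tilde L(\tilde F)\le L(F)$.*
2. *For every compliant, regular, extendable, $k$-bit delay decodable RCT $\tilde F$, there is a regular, extendable, $k$-bit delay decodable code-tuple $F$ with $L(F)=\tilde L(\tilde F)$.*

Consequently, the two minimization problems have the same infimum, and each conversion sends a minimizer to a minimizer.

### C. Labeled Tables and Their Selection

**Definition 7.** A *labeled table* is a family $(w_s,B_s)_{s\in\mathcal S}$ with $w_s\in\mathcal C^*$ and $B_s\in\mathscr C^k$. It *fits* $A\in\mathscr C^k$ if

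- (T1) every $B_s$ is nonempty;
- (T2) for $s\ne t$, no word of $w_sB_s$ is a prefix of a word of $w_tB_t$;
- (T3) $A=\bigcup_s[w_sB_s]_k$.

Here $w_s$ is the codeword of $s$, and $B_s$ lists the $k$-bit words that may follow it. The first two lemmas show that this one notion describes both RCTs and code-tuples. They are proved in Appendices B and C.

**Lemma 1.** *An RCT $\tilde F$ is compliant, extendable and $k$-bit delay decodable if and only if $(\tilde f_A(s),\tilde\tau_A(s))_s$ fits $A$ for every $A\in[\tilde F]$.*

A *labeling* of a code-tuple $F$ is a family $(A_i)_{i\in[F]}$ in $\mathscr C^k$ such that $(f_i(s),A_{\tau_i(s)})_s$ fits $A_i$ for every $i$.

**Lemma 2.** *A code-tuple $F$ is extendable and $k$-bit delay decodable if and only if it has a labeling. The labeling is then $A_i=\mathcal P^k_{F,i}$.*

Definition 7 uses only lengths and prefixes, so the symmetries preserve it.

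**Lemma 3.** *If $(w_s,B_s)_s$ fits $A$ and $A\sim_kA'$, then some $(w'_s,B'_s)_s$ with $|w'_s|=|w_s|$ and $B'_s\sim_kB_s$ for all $s$ fits $A'$.*

*Proof.* Choose $\phi\in\Phi_k$ with $\phi(A)=A'$, and put
$$
w'_s=\phi(w_s),\qquad B'_s=\phi_{w_s}(B_s). \tag{3}
$$
Then $|w'_s|=|w_s|$ and $B'_s\sim_kB_s$, which gives (T1). By (2), $w'_sB'_s=\phi(w_sB_s)$. Definition 4(b) now gives (T2). Finally, (T3) follows from $[\phi(v)]_k=\phi([v]_k)$ for $|v|\ge k$, which holds by Definition 4(a) and (b). ∎

The last lemma does not involve decoding. It says that, however the tables are grouped, at most one per group is needed. Its proof is in Appendix D.

**Lemma 4.** *Let $F$ be a code-tuple, $\pi$ a nonnegative stationary distribution of $F$, and $\kappa$ a mapping from $[F]$ to a finite set $K$. Then there is a nonempty $J\subseteq[F]$ with the following properties.*

1. *The mapping $\kappa$ is injective on $J$, and $\kappa(\tau_j(s))\in\kappa(J)$ for all $j\in J$ and $s\in\mathcal S$.*
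2. *The code-tuple $F'$ with domain $\kappa(J)$ given by $f'_{\kappa(j)}=f_j$ and $\tau'_{\kappa(j)}=\kappa\circ\tau_j$ for $j\in J$ is regular, and $L(F')\le\sum_i\pi_iL_i(F)$.*

### D. Proof of Theorem 2

*Proof of part 1.* By Lemma 2, $F$ has a labeling $(A_i)$. Apply Lemma 4 with $\pi=\pi(F)$ and $\kappa(i)=\overline{A_i}$. We obtain a set $J$ and a regular $F'$ with $L(F')\le L(F)$.

For $j\in J$, the table $(f_j(s),A_{\tau_j(s)})_s$ fits $A_j$. Lemma 3 turns it into a table that fits $\kappa(j)$, which we call $(\tilde f_{\kappa(j)}(s),\tilde\tau_{\kappa(j)}(s))_s$. This notation is unambiguous because $\kappa$ is injective on $J$. We have
$$
|\tilde f_{\kappa(j)}(s)|=|f_j(s)|,\qquad \overline{\tilde\tau_{\kappa(j)}(s)}=\kappa(\tau_j(s))\in\kappa(J). \tag{4}
$$
Thus these tables form an RCT $\tilde F$ with domain $\kappa(J)$. By Lemma 1, it is compliant, extendable and $k$-bit delay decodable. By (4), its direct realization has the same transitions and codeword lengths as $F'$. Hence $\tilde F$ is regular and $\tilde L(\tilde F)=L(F')\le L(F)$. ∎

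*Proof of part 2.* Let $D=(f^D,\tau^D)$ be the direct realization of $\tilde F$. For each $B\in\langle[\tilde F]\rangle$, the table of $\tilde F$ at $\bar B$ fits $\bar B$ by Lemma 1. Lemma 3 turns it into a table $(f_B(s),\tau_B(s))_s$ that fits $B$ and satisfies
$$
|f_B(s)|=|f^D_{\bar B}(s)|,\qquad \overline{\tau_B(s)}=\tau^D_{\bar B}(s). \tag{5}
$$
In particular, $\tau_B(s)\in\langle[\tilde F]\rangle$, so these tables form a code-tuple $G$ with domain $\langle[\tilde F]\rangle$.

Apply Lemma 4 to $G$, with any nonnegative stationary distribution and with $\kappa$ the identity. It gives a regular code-tuple $F$ that is the restriction of $G$ to a set $J$ closed under transitions. The family $A_B=B$ is a labeling of $F$. By Lemma 2, $F$ is extendable and $k$-bit delay decodable.

It remains to compute $L(F)$. For $A\in[\tilde F]$, put $p_A=\sum_{B\in J:\,\bar B=A}\pi_B(F)$. These numbers sum to $1$. Summing (1) over a class and using (5), we get
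$$
p_{A'}=\sum_{(B,s):\,\overline{\tau_B(s)}=A'}\pi_B(F)\,\mu(s)=\sum_{(A,s):\,\tau^D_A(s)=A'}p_A\,\mu(s).
$$
So $p$ is a stationary distribution of $D$, and $p=\pi(D)$ because $D$ is regular. By (5) again,
$$L(F)=\sum_Ap_AL_A(D)=\tilde L(\tilde F).\qquad ∎$$

**Remark 1.** Part 1 places no bound on the number of tables of $F$. The code-tuple built in part 2 has distinct nonempty sets $\mathcal P^k_{F,B}=B$. Applying the two parts in turn therefore also recovers the bound of [3]: at most $2^{(2^k)}-1$ tables suffice.

### E. The Coding Procedure with a Reduced-Code-Tuple

Let $\tilde F$ be as in part 2 of Theorem 2. One can code with $G$ directly, without finding $J$. The encoder and decoder share $\tilde F$, an initial set $B\in\langle[\tilde F]\rangle$, the message length, and a rule for choosing $\phi\in\Phi_k$ with $\phi(\bar B)=B$. They compute the current table from (3) when it is needed.

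- **Encoding.** On reading $s$, output $f_B(s)$ and replace $B$ by $\tau_B(s)$. After the last symbol, append any word of the final set $B$.
- **Decoding.** Find the symbol $s$ for which some word of $f_B(s)\tau_B(s)$ is a prefix of the remaining bits. Output $s$, delete $f_B(s)$, and replace $B$ by $\tau_B(s)$.

The transmitted symbol passes this test by identity (11) in Appendix C, and no other symbol does by (T2). By (5), every message is encoded with as many bits as $D$ uses when started from the representative of the initial set, apart from the $k$ appended bits. The procedure of [4] instead carries $\phi$ in its state, and so does not need to recompute it from $B$.

## IV. Conclusion

We reproved the equivalence between code-tuples and reduced-code-tuples due to Hashimoto and Iwata, for every $k\ge0$ and under their assumptions on the source. Both directions use the same two operations. A symmetry moves a table within its class, and a vertex of a polytope selects a regular family of tables.

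## Appendix

### A. Proof of Theorem 1

For $k=0$, the classes are those of $\emptyset$ and $\{\lambda\}$. Let $k\ge1$. By (2), each $\phi\in\Phi_k$ has the form $\phi(cb)=\sigma(c)\phi_c(b)$ for $c\in\mathcal C$, where $\sigma$ is a permutation of $\mathcal C$ and $\phi_0,\phi_1\in\Phi_{k-1}$. Conversely, every such triple defines a member of $\Phi_k$, with $\phi(\lambda)=\lambda$. Indeed, (a) and (c) are immediate, and (b) holds because $cb\preceq c'b'$ means that $c=c'$ and $b\preceq b'$.

This mapping sends $0A_0\cup1A_1$ to $\sigma(0)\phi_0(A_0)\cup\sigma(1)\phi_1(A_1)$. The classes of $\sim_k$ therefore correspond bijectively to unordered pairs of classes of $\sim_{k-1}$, with repetition allowed. There are $a_{k-1}(a_{k-1}+1)/2$ such pairs. ∎

### B. Proof of Lemma 1

For $c,c'\in\mathcal C^k$, the relation $w_sc\preceq w_tc'$ holds exactly when $w_s\preceq w_t$ and $c=[w_s^{-1}w_tc']_k$. Hence, for any labeled table, (T2) is equivalent to
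$$
B_s\cap[w_s^{-1}w_tB_t]_k=\emptyset\quad\text{whenever }s\ne t\text{ and }w_s\preceq w_t. \tag{6}
$$
The cases $w_s\prec w_t$ and $w_s=w_t$ of (6) are conditions (a) and (b) of Definition 6. Condition (T3) is compliance. Extendability gives (T1), because $\emptyset$ is equivalent only to itself. Conversely, (T1) and (T3) give $A\ne\emptyset$. ∎

### C. Proof of Lemma 2

Write $P_i=\mathcal P^k_{F,i}$. The lemma follows from two claims:
$$
\text{an extendable }F\text{ is }k\text{-bit delay decodable if and only if }(P_i)\text{ is a labeling}; \tag{7}
$$
$$
\text{if }(A_i)\text{ is a labeling, then }F\text{ is extendable and }A_i=P_i\text{ for all }i. \tag{8}
$$

*Proof of (7).* Since $F$ is extendable, any $x$ can be lengthened until $|f_j^*(x)|\ge k$. Hence $P_j\ne\emptyset$ and, for every word $u$,
$$
[uP_j]_k=\{c\in\mathcal C^k:c\preceq uf_j^*(x)\text{ for some }x\in\mathcal S^*\}. \tag{9}
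$$
Split off the first source symbol $t$ in the definitions of Section II-B. Then (9) gives
$$
P_i=\bigcup_t[f_i(t)P_{\tau_i(t)}]_k,\qquad
\bar{\mathcal P}^k_{F,i}(b)=\bigcup_{t:\,b\prec f_i(t)}[b^{-1}f_i(t)P_{\tau_i(t)}]_k. \tag{10}
$$
By the first identity, the table $(f_i(s),P_{\tau_i(s)})_s$ satisfies (T3) with $A=P_i$, and it also satisfies (T1). By the second, conditions (a) and (b) of Definition 2 are exactly condition (6) for this table.

*Proof of (8).* We first show that $f_i(s)=\lambda$ implies $A_{\tau_i(s)}\subsetneq A_i$. The inclusion holds by (T3). To see that it is strict, use $|\mathcal S|\ge2$ and (T1) to choose $t\ne s$ and $v\in f_i(t)A_{\tau_i(t)}$. The word $[v]_k$ lies in $A_i$ by (T3), but not in $A_{\tau_i(s)}$ by (T2).

Every $A_i$ has between $1$ and $2^k$ elements, so the encoder never outputs $2^k$ empty codewords in a row. Therefore $|f_i^*(x)|\ge\lfloor|x|/2^k\rfloor$, and $F$ is extendable.

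Next, $[u[v]_k]_k=[uv]_k$ whenever $|v|\ge k$. Iterating (T3) thus gives, for every $n\ge0$,
$$
A_i=\bigcup_{x\in\mathcal S^n}[f_i^*(x)A_{\tau_i^*(x)}]_k. \tag{11}
$$
For $n\ge k2^k$, every $f_i^*(x)$ in (11) has length at least $k$. Since the labels are nonempty, (11) becomes $A_i=\{[f_i^*(x)]_k:x\in\mathcal S^n\}$. The union of these sets over all $n\ge k2^k$ is $P_i$, because any source word can be lengthened. Hence $A_i=P_i$. ∎

### D. Proof of Lemma 4

Consider the following equations in real unknowns $(z_i)_{i\in[F]}$:
$$
\sum_iz_i=1, \tag{12}
$$
$$
\sum_{i:\,\kappa(i)=a}z_i=\sum_{(i,s):\,\kappa(\tau_i(s))=a}z_i\,\mu(s)\qquad(a\in K). \tag{13}
$$
Summing (1) over each set $\kappa^{-1}(a)$ shows that $\pi$ is a solution. The nonnegative solutions therefore form a nonempty compact polytope. Let $z$ be a vertex that minimizes $\sum_iz_iL_i(F)$, and let $J=\{i:z_i>0\}$.

*The vector $z$ is the only real solution that vanishes outside $J$.* If $z'$ were another, then $z\pm\varepsilon(z'-z)$ would both lie in the polytope for small $\varepsilon>0$. This is impossible at a vertex.

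*Transitions stay in $\kappa(J)$.* For $a\notin\kappa(J)$, the left side of (13) is zero at $z$. Since $z_j\mu(s)>0$ for $j\in J$, no pair $(j,s)$ with $j\in J$ satisfies $\kappa(\tau_j(s))=a$.

*The mapping $\kappa$ is injective on $J$.* Restrict (12) and (13) to the unknowns indexed by $J$, setting the others to zero. By the previous step, the equations (13) with $a\notin\kappa(J)$ read $0=0$. The remaining equations (13) add up to the identity $\sum_{j\in J}z_j=\sum_{j\in J}z_j$, so one of them is redundant. Counting (12), at most $|\kappa(J)|$ linear equations determine $|J|$ unknowns uniquely. Hence $|J|\le|\kappa(J)|$. This completes the proof of property 1.

Finally, rename each $j\in J$ as $\kappa(j)$. The restricted system becomes precisely system (1) for $F'$. Its only solution is $z$, so $F'$ is regular and
$$
L(F')=\sum_{j\in J}z_jL_j(F)\le\sum_i\pi_iL_i(F).\qquad ∎
$$

### E. List of Notation

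| Symbol | Meaning | Defined in |
|---|---|---|
| $\mathscr C^k$ | power set of $\mathcal C^k$ | Section II |
| $[v]_k$, $[X]_k$ | prefixes of length $k$ | Section II |
| $f_i^*$, $\tau_i^*$ | output and final index | Section II-A |
| $\mathcal P^k_{F,i}$, $\bar{\mathcal P}^k_{F,i}(b)$ | possible next $k$ bits | Section II-B |
| $\pi(F)$, $L(F)$ | stationary distribution, average codeword length | Definition 3 |
| $\Phi_k$, $\phi_w$, $\sim_k$ | symmetries and their equivalence relation | Section III-A |
| $\bar A$, $\langle\mathcal I\rangle$ | representative, union of classes | Section III-B |
| $\tilde L(\tilde F)$ | average codeword length of an RCT | Definition 6 |
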